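# ON THE IDENTIFIABILITY OF ADDITIVE INDEX MODELS WITH INFINITELY MANY INDICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yuan (2011) showed that an additive index model with finitely many linearly independent indices is identifiable once its linear and quadratic terms are restricted. We ask how far this extends to countably many indices in a Hilbert space. We keep his restrictions, impose a uniform smoothness condition on the ridge functions, and require the index operator to be bounded and injective. The answer depends on the norm $\lambda$ of the Gram matrix of the indices, and the threshold is exactly 2. A representation with $\lambda\le 2$ is unique in this class. For every larger bound, we construct two representations of the same function, with cubic ridge functions, that have no index in common. The construction works in degree $d\ge3$ whenever the bound exceeds $d-1$. This is asymptotically optimal: within the class, a ridge function whose index is missing from a representation with Gram norm $\lambda$ must be a polynomial of degree at most $\lambda+2\sqrt\lambda+2$.

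*Key words and phrases:* Additive index model, Bessel sequence, functional data, identifiability, projection pursuit regression, tensor decomposition.

## 1. Introduction

Let a predictor $x$ take values in a real separable Hilbert space $H$. The additive index model specifies the regression function as

$$f(x)=\mu+\sum_{j\in J}h_j(\langle\alpha_j,x\rangle),\tag{1.1}$$

where the projection indices $\alpha_j$ are unit vectors and the ridge functions $h_j$ are nonzero and vanish at 0. We fix signs by making the first nonzero coordinate of each index positive in a given orthonormal basis, so parallel indices are equal.

For finite $J$, Yuan (2011) showed that (1.1) is identifiable if the matrix $A=(\alpha_j)$ has full column rank, at most one ridge function is quadratic, and a possible linear term is suitably normalized. The indices may be arbitrarily close to collinear. His theorem improved on Chiou and Müller (2004) and Lin and Kulasekera (2007).

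In $\mathbf R^p$, full column rank allows only $p$ terms. For a functional predictor it imposes no limit, and infinite sums arise naturally. The functional additive model of Müller and Yao (2008) has one term for each principal component. James and Silverman (2005) and Chen, Hall and Müller (2011) estimate the indices from data, the latter by adding terms successively. One would therefore like to know whether full column rank still identifies (1.1) when $J$ is infinite.

Existing uniqueness results do not settle this. For power functions $h_j$, the question concerns symmetric tensor decompositions. The classical argument of Jennrich (Harshman (1970)) uses a left inverse of $A$, which need not be bounded here. The theorem of Kruskal (1977), its Hilbert space version (Lim and Comon (2014)), and its generalization by Lovitz and Petrov (2023) concern finitely many terms. Diaconis and Shahshahani (1984) showed that an unidentifiable index in a finite bivariate sum carries a polynomial ridge function, but their bound on the degree grows with the number of terms.

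We show that full column rank is not enough, and we find exactly where it stops being enough. We work under Yuan's restrictions, with uniformly smooth ridge functions and a bounded injective operator $A$. In this class, identifiability holds if $\|A\|^2\le2$, and it can fail under any larger bound. The failure can be complete: every index of one representation is separated by a fixed angle from every index of the other. We also determine, asymptotically, the largest degree of a ridge function whose index can be lost. To our knowledge, neither the failure nor the threshold has been noted before.

Section 2 states the results, Section 3 gives statistical consequences, and Section 4 contains the proofs.

## 2. Identifiability

Suppose that, on a ball $\|x\|<\rho$ with $0<\rho<\infty$,

$$\mu+\sum_j h_j(\langle\alpha_j,x\rangle)=\nu+\sum_k g_k(\langle\beta_k,x\rangle),\tag{2.1}$$

where each sum is finite or countable. Ridge functions are regarded as functions on $(-\rho,\rho)$. We call a representation *admissible* if it satisfies the following conditions.

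(I) At most one ridge function is linear, and its index is orthogonal to all the others.

(II) At most one ridge function is a polynomial of degree two.

(III) The operator $A:\ell^2(J)\to H$ given by $At=\sum_jt_j\alpha_j$ is bounded and injective.

(IV) Each $h_j$ is three times continuously differentiable, $\sum_jh_j'(0)^2<\infty$, and $\sup_{j,u}\{|h_j''(u)|+|h_j'''(u)|\}<\infty$.

For finite $J$, conditions (I)–(III) are those of Yuan (2011). Condition (IV), together with the boundedness of $A$, lets us sum and differentiate the series. Put

$$\lambda(A)=\|A\|^2=\sup_{\|x\|=1}\sum_j\langle\alpha_j,x\rangle^2 .$$

This is the norm of the Gram matrix $R=A^*A=(\langle\alpha_j,\alpha_l\rangle)$, and it equals 1 for orthonormal indices. No positive lower bound on the spectrum of $R$ is assumed. We write $B$ for the operator formed from the $\beta_k$.

**Theorem 1.** *Suppose that both representations in (2.1) are admissible and that $\lambda(A)\le2$. Then $\mu=\nu$, and the pairs $(\alpha_j,h_j)$ and $(\beta_k,g_k)$ are the same up to order.*

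Only one of the two representations has to satisfy the bound. Since no such bound is needed for finite sums, one might suspect that it is an artifact of the proof. Our main result shows that the constant 2 cannot be increased, even if the bound is imposed on both representations.

**Theorem 2.** *Let $H$ be infinite-dimensional, let $d\ge3$ be an integer, and let $\lambda>d-1$. There are unit vectors $\alpha_j,\beta_k$ and nonzero numbers $a_j,b_k$, with $\sum|a_j|+\sum|b_k|<\infty$, such that*

$$\sum_{j=1}^\infty a_j\langle\alpha_j,x\rangle^d=\sum_{k=1}^\infty b_k\langle\beta_k,x\rangle^d\qquad\text{for all }x\in H,\tag{2.2}$$

*and*

(a) *$A$ and $B$ are injective, $\lambda(A)<\lambda$, and $\lambda(B)<\lambda$;*

(b) $\sup_{j,k}|\langle\alpha_j,\beta_k\rangle|<1$.

Both sides of (2.2) are admissible, and neither has a linear or quadratic term. Taking $d=3$ gives the threshold.

**Corollary 1.** *Let $H$ be infinite-dimensional and $\lambda\ge1$. The class of admissible models with $\lambda(A)\le\lambda$ is identifiable if and only if $\lambda\le2$.*

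For finite sums, only ridge functions of degree at most two need to be restricted. Theorem 2 shows that for infinite sums a further degree causes trouble each time $\lambda$ passes an integer from 2 onward. The next result shows that much higher degrees do not.

**Theorem 3.** *Suppose that both representations in (2.1) are admissible and that $\lambda(B)\le\lambda$, where $\lambda\ge1$. If $\alpha_j$ is not one of the $\beta_k$, then $h_j$ is a polynomial of degree at most $\lceil\lambda+2\sqrt\lambda\rceil+1$.*

In particular, the index of a nonpolynomial ridge function in an admissible representation appears in every other admissible representation.

For $\lambda>2$ and infinite-dimensional $H$, consider pairs of admissible representations of the same function, both with Gram norm at most $\lambda$. Let $D(\lambda)$ be the largest degree of a ridge function whose index belongs to only one member of such a pair. Theorems 2 and 3 give

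$$\lceil\lambda\rceil\le D(\lambda)\le\lceil\lambda+2\sqrt\lambda\rceil+1,$$

so $D(\lambda)/\lambda\to1$. We do not determine the exact value of $D(\lambda)$.

## 3. Application

Theorem 2 gives a lower bound for estimation under any design in $H$. The two sides of (2.2), with the same errors, produce the same distribution of the data. By (b), their index sets are a positive distance $\delta$ apart. Hence, at every sample size and for at least one of the two models, any estimator of the index set has Hausdorff error at least $\delta/2$ with probability at least $1/2$. Knowing that all ridge functions are multiples of $u^3$ does not help.

Yuan (2011) used identifiability to check additivity by comparing the fitted indices with the coordinate vectors. Theorem 1 preserves the population basis of this check. An admissible model that is additive in an orthonormal basis has $\lambda(A)=1$. It therefore has no other admissible representation, however collinear the competing indices are.

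The boundary case is also of interest. In $H=\ell^2(\mathbf Z)$, a model that is additive in the increments of $x$ has indices

$$\alpha_j=(e_j-e_{j+1})/\sqrt2,\qquad j\in\mathbf Z .$$

The Gram matrix is convolution with symbol $1-\cos\theta$, so $A$ is injective and $\lambda(A)=2$. A vector orthogonal to all indices but one is constant on two complementary half-lines, and hence is zero. Thus every index lies in the closed span of the others, and no direction changes one term while leaving the rest fixed. Theorem 1 nevertheless shows that an admissible model with these indices has no other admissible representation.

## 4. Proof

### 4.1. Auxiliary lemmas

For a bounded sequence $t$, write

$$S_A(t)=A\,\mathrm{diag}(t)A^*=\sum_jt_j\,\alpha_j\otimes\alpha_j .$$

For $t\in\ell^2$, the Hilbert–Schmidt norm satisfies $\|S_A(t)\|_{HS}\le\lambda(A)\|t\|_2$. Let $\mathcal S_A$ be the closed span of the $\alpha_j\otimes\alpha_j$ in this norm. The symbol $\circ$ denotes the entrywise product.

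The first lemma explains the constant 2.

**Lemma 1.** *Suppose that $A$ is injective and $\lambda(A)\le2$. If $\beta$ is a unit vector and $\beta\otimes\beta\in\mathcal S_A$, then $\beta=\pm\alpha_j$ for some $j$.*

*Proof.* The operator $K=R(2I-R)$ is positive semidefinite, and

$$K_{jj}=1-\sum_{l\ne j}R_{jl}^2\le1 .$$

If $Kc=0$, then $Rc=2c$, because $R$ is injective. This is impossible for a nonzero $c$ with at most two nonzero entries, since $|R_{jl}|<1$ for $j\ne l$. Hence $K_{jj}>0$ for every $j$, and any two rows of $K$ are linearly independent.

For an arbitrary real sequence $t$, define

$$\mathcal E(t)=\sum_jK_{jj}t_j^2+\sum_{j<l}R_{jl}^2(t_j+t_l)^2\in[0,\infty].$$

If $t$ has finite support, expanding the squares gives

$$\mathcal E(t)=\sum_{j,l}t_jt_lR_{jl}^2=\|S_A(t)\|_{HS}^2 .\tag{4.1}$$

Choose finitely supported $t^n$ with $S_A(t^n)\to\beta\otimes\beta$. By (4.1) and $K_{jj}>0$, the $t^n$ converge coordinatewise to a sequence $t$. Fatou's lemma gives

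$$\mathcal E(t-t^n)\le\liminf_{m}\mathcal E(t^m-t^n)=\|\beta\otimes\beta-S_A(t^n)\|_{HS}^2\to0 .$$

Fix $i\in J$ and put $x_i=A(2I-R)e_i$, so that $A^*x_i=Ke_i$. Since $K_{ji}^2\le K_{jj}K_{ii}\le K_{jj}$,

$$\|(t-t^n)\circ Ke_i\|_2^2\le\mathcal E(t-t^n)\to0 .$$

Thus $t\circ Ke_i\in\ell^2$. Passing to the limit in $S_A(t^n)x_i=A(t^n\circ Ke_i)$ yields

$$A(t\circ Ke_i)=\langle\beta,x_i\rangle\beta .$$

As $A$ is injective, the vectors $t\circ Ke_i$, $i\in J$, span a space of dimension at most one. They are the columns of the matrix $(t_jK_{ji})$. Any two rows of $K$ are independent, so at most one $t_j$ is nonzero. Now (4.1) applies to $t-t^n$ and gives $\beta\otimes\beta=S_A(t)=t_j\,\alpha_j\otimes\alpha_j$ for some $j$. ∎

The second lemma supplies the building block for Theorem 2. It uses the linear dependence of points on a rational normal curve, as Derksen (2013) did to show that Kruskal's inequality is sharp. Here the points are placed so that their projections form two tight frames.

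**Lemma 2.** *Let $d\ge3$, let $m\ge3$ be odd, and put $n=(d-1)m+1$. There are pairwise nonparallel unit vectors $p_1,\dots,p_m,q_1,\dots,q_n\in\mathbf R^m$, numbers $y_k$, and nonzero numbers $\sigma_j,\tau_k$ such that*

$$\sum_jp_j\otimes p_j=I,\qquad\sum_kq_k\otimes q_k=\frac nmI,\tag{4.2}$$

*and, for all $z\in\mathbf R^m$ and $s\in\mathbf R$,*

$$s^d+\sum_{j=1}^m\sigma_j\langle p_j,z\rangle^d=\sum_{k=1}^n\tau_k\big(\langle q_k,z\rangle+y_ks\big)^d .\tag{4.3}$$

*Proof.* Let $\mathcal P_N$ be the space of homogeneous polynomials of degree $N$ in $(\cos\theta,\sin\theta)$. It has dimension $N+1$, and a nonzero member has at most $N$ zeros in $[0,\pi)$. The unit vector

$$u(\theta)=m^{-1/2}\big(1,\sqrt2\cos2\theta,\sqrt2\sin2\theta,\dots,\sqrt2\cos(m-1)\theta,\sqrt2\sin(m-1)\theta\big),$$

in which only even frequencies occur, has entries in $\mathcal P_{m-1}$. Its first three entries show that distinct angles in $[0,\pi)$ give nonparallel vectors.

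Fix an irrational $\kappa\in(0,1)$ and put

$$\phi_j=\frac{(j-1/2)\pi}m,\qquad\psi_k=\frac{(k-\kappa)\pi}n,\qquad p_j=u(\phi_j),\qquad q_k=u(\psi_k).$$

The entries of $u\otimes u$ are trigonometric polynomials in $2\theta$ of degree less than $m$. The average of $u\otimes u$ over $m$ or more angles equally spaced modulo $\pi$ therefore equals its mean, $I/m$. This proves (4.2).

The angles $0,\phi_j,\psi_k$ are $dm+2$ distinct points of $[0,\pi)$. The evaluations at these points are linearly dependent on $\mathcal P_{dm}$. Every coefficient in the dependence is nonzero, because any $dm+1$ of the evaluations are independent. Apply the dependence to $P^d$, where

$$P(\theta)=s\cos m\theta+\sin\theta\,\langle u(\theta),z\rangle\in\mathcal P_m .$$

With $y_k=\cos(m\psi_k)/\sin\psi_k$, we have

$$P(0)=s,\qquad P(\phi_j)=\sin\phi_j\,\langle p_j,z\rangle,\qquad P(\psi_k)=\sin\psi_k\,\big(\langle q_k,z\rangle+y_ks\big).$$

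The sines are nonzero, and (4.3) follows. ∎

The last lemma is needed only for Theorem 3. It is a weak partition statement of Kadison–Singer type. Theorem 1.4 of Leake and Ravichandran (2020) could be used in its place, but would give a degree bound of about $2\lambda$. The proof below uses their powers of determinants, coefficient extraction as in Gurvits (2008), and the barrier method of Marcus, Spielman and Srivastava (2015).

A polynomial is *stable* if it has no zero at which all variables have positive imaginary part. Differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero (see Leake and Ravichandran (2020, Proposition 2.8)).

**Lemma 3.** *Let $(\beta_k)$ be a finite or countable family of unit vectors with $\lambda(B)\le\lambda$, where $\lambda\ge1$, and put $r=\lceil\lambda+2\sqrt\lambda\rceil$. For each $w\in H$ there are $v_1,\dots,v_r\in H$ such that every $\beta_k$ is orthogonal to some $v_i$, and*

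$$\sum_{i=1}^r\|w-v_i\|^2\le r\|B^*w\|^2 .$$

*Proof.* It suffices to treat finitely many vectors $\beta_1,\dots,\beta_n$. Indeed, the resulting $v_i$ are bounded in $n$, and both the inequality and the equations $\prod_i\langle\beta_k,v_i\rangle=0$ pass to a weak subsequential limit.

Put $\beta_{n+1}=w$ and $s=\lambda^{-1/2}$. The choice of $r$ gives

$$\frac r{1+s(\lambda-1)}\ge1+\frac1s .\tag{4.4}$$

On the span of $\beta_1,\dots,\beta_{n+1}$, let

$$M(z)=I+\sum_{l\le n+1}z_l\,\beta_l\otimes\beta_l,\qquad Q_0(z)=(\det M(z))^r .$$

Taking imaginary parts in $\langle M(z)x,x\rangle=0$ shows that $Q_0$ is stable. Also,

$$\partial_lQ_0/Q_0=r\langle\beta_l,M^{-1}\beta_l\rangle .$$

For $1\le k\le n$, let $Q_k=\partial_kQ_{k-1}|_{z_k=0}$, which is stable or zero. Write $G(T)$ for the Gram determinant of $(\beta_l)_{l\in T}$, with $G(\emptyset)=1$. By the Cauchy–Binet formula,

$$Q_k=\sum_{(T_1,\dots,T_r)}\ \prod_{i=1}^r\ \sum_{U\subset\{k+1,\dots,n+1\}}G(T_i\cup U)\prod_{l\in U}z_l ,\tag{4.5}$$

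where the outer sum runs over ordered partitions of $\{1,\dots,k\}$, with empty parts allowed.

We claim that, for $0\le k\le n$, $z\in[0,s]^{n-k}\times\{0\}$ and $l>k$,

$$Q_k(z)>0,\qquad\frac{\partial_lQ_k}{Q_k}(z)\ge\frac{\partial_lQ_0}{Q_0}(s,\dots,s,z).\tag{4.6}$$

This is clear for $k=0$. Assume it for $k-1$, fix $z$, and put $P(\zeta)=Q_{k-1}(\zeta,z)$. Then $P(0)>0$, and $P$ has only real zeros.

Adjoining the unit vector $\beta_k$ cannot increase a Gram determinant. Each factor in the expansion (4.5) of $P$ therefore has the form $c+c'\zeta$ with $0\le c'\le c$. It follows that $P>0$ on $(-1,\infty)$, and so

$$P(\zeta)=P(0)\prod_i(1+\omega_i\zeta),\qquad0<\omega_i\le1 .$$

Let $\Omega=\sum_i\omega_i=P'(0)/P(0)$, and evaluate $M$ at $(s,\dots,s,0,z)$. Since $\sum_{l\le n,\,l\ne k}\langle\beta_l,\beta_k\rangle^2\le\lambda-1$, the induction hypothesis and (4.4) give

$$\Omega\ge r\langle\beta_k,M^{-1}\beta_k\rangle\ge\frac r{\langle\beta_k,M\beta_k\rangle}\ge1+\frac1s .\tag{4.7}$$

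In particular, $Q_k(z)=P'(0)>0$.

Next consider the real rational function $F(\zeta)=\partial_lQ_{k-1}(\zeta,z)/P(\zeta)$. A logarithmic partial derivative of a stable polynomial has nonpositive imaginary part when all variables lie in the upper half-plane, as one sees by factoring in that variable. By continuity, $\operatorname{Im}F(\zeta)\le0$ for $\operatorname{Im}\zeta>0$. The poles of $F$ are therefore simple with positive residues, and its polynomial part is affine with nonpositive slope. The slope is zero because $F\ge0$ on $[0,\infty)$. Thus

$$F(\zeta)=c+\sum_i\frac{\kappa_i}{1+\omega_i\zeta},\qquad\kappa_i\ge0 .$$

By (4.7), $\Omega\ge\omega_i+1/s$, so $1-\omega_i/\Omega\ge1/(1+\omega_is)$. Consequently,

$$\frac{\partial_lQ_k}{Q_k}(z)=\frac{(PF)'(0)}{P'(0)}=c+\sum_i\kappa_i\Big(1-\frac{\omega_i}\Omega\Big)\ge F(s).$$

The induction hypothesis at $(s,z)$ now gives (4.6).

Finally, take $k=n$ and $l=n+1$. Let $\Pi_T$ be the orthogonal projection onto the span of $(\beta_l)_{l\in T}$. Then $G(T\cup\{n+1\})=G(T)\|w-\Pi_Tw\|^2$. By (4.5) and (4.6), a weighted average over partitions of $\sum_i\|w-\Pi_{T_i}w\|^2$ is at least

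$$r\langle w,(I+sBB^*)^{-1}w\rangle\ge r\|w\|^2-rs\|B^*w\|^2 .$$

Some partition therefore satisfies $\sum_i\|\Pi_{T_i}w\|^2\le rs\|B^*w\|^2$. As $s\le1$, we may take $v_i=w-\Pi_{T_i}w$. ∎

### 4.2. Proof of Theorem 1

Write $\mathbf h^{(i)}(x)$ for the sequence $(h_j^{(i)}(\langle\alpha_j,x\rangle))_j$, and define $\mathbf g^{(i)}(x)$ in the same way. By (III) and (IV), $\mathbf h^{(1)}(x)\in\ell^2$, while $\mathbf h^{(2)}(x)$ and $\mathbf h^{(3)}(x)$ are bounded.

The projections of the $\alpha_j$ onto any finite-dimensional subspace have square-summable norms. On that subspace, the series (1.1) and its termwise derivatives of order at most three converge uniformly within the ball. Differentiating (2.1) thus gives, for $\|x\|<\rho$ and $w\in H$,

$$A\mathbf h^{(1)}(x)=B\mathbf g^{(1)}(x),\tag{4.8}$$

$$S_A\big(\mathbf h^{(2)}(x)\big)=S_B\big(\mathbf g^{(2)}(x)\big),\tag{4.9}$$

$$S_A\big(\mathbf h^{(3)}(x)\circ A^*w\big)=S_B\big(\mathbf g^{(3)}(x)\circ B^*w\big).\tag{4.10}$$

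These identities hold for any two admissible representations of the same function.

*Terms that are neither linear nor quadratic.* Suppose that $g_k'''(\langle\beta_k,x\rangle)\ne0$ for some $x$. Since $B$ is injective, $B^*$ has dense range, so there are $w_n$ with $B^*w_n\to e_k$ in $\ell^2$. With $w=w_n$, the left side of (4.10) lies in $\mathcal S_A$. The right side converges in Hilbert–Schmidt norm to a nonzero multiple of $\beta_k\otimes\beta_k$. By Lemma 1, $\beta_k$ is one of the $\alpha_j$.

*The quadratic term.* Put $\varphi_j=h_j-g_k$ if $\alpha_j=\beta_k$, and $\varphi_j=h_j$ if $\alpha_j$ is not among the $\beta_k$. By the preceding paragraph, (II) and (4.9),

$$S_A\big(\boldsymbol\varphi^{(2)}(x)\big)=c\,\beta\otimes\beta .$$

Here $c\ne0$ only if the second representation has a quadratic term whose index $\beta$ is not among the $\alpha_j$.

Since $A^*$ has dense range, $S_A(t)$ has the same rank as $A\,\mathrm{diag}(t)$. This rank is the number of nonzero entries of $t$. If $c\neq0$, the left side is therefore a multiple of a single $\alpha_j\otimes\alpha_j$, a contradiction. Hence $c=0$, and every $\varphi_j''$ vanishes identically. It follows that the nonlinear terms of the two representations have the same indices, and that $\varphi_j(u)=c_ju$.

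*The linear term.* Let $N$ be the set of $j$ for which $h_j$ is nonlinear. Let $v$ and $\tilde v$ be the gradients of the linear terms of the two representations, taken as zero when absent. Equation (4.8) at $x=0$ gives

$$\sum_{j\in N}c_j\alpha_j=\tilde v-v,$$

with $(c_j)\in\ell^2$. By (I), the right side is orthogonal to every $\alpha_j$ with $j\in N$, so both sides vanish. Thus $v=\tilde v$, and $c_j=0$ for $j\in N$ by (III). Finally, $\mu=f(0)=\nu$. ∎

### 4.3. Proof of Theorem 2

We start from a finite identity and repeatedly move one index slightly in a new direction. Each move is compensated by adding new terms from Lemma 2. In the limit the identity survives, while all linear relations within each family disappear.

Choose an odd $m\ge3$ with $n/m=d-1+1/m<\lambda$, and take the objects of Lemma 2. Choose $\eta\in(0,1/2)$ so small that

$$\frac{(\sqrt{n/m}+\eta)^2}{(1-\eta)^2}<\lambda,\qquad\max_{j,k}|\langle p_j,q_k\rangle|+4\eta<1 .\tag{4.11}$$

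To *open a block* means to choose an $m$-dimensional subspace of $H$ orthogonal to everything used so far, and to identify it isometrically with $\mathbf R^m$. Each block has its own copies of the $p_j$ and $q_k$.

After stage $t$ we will have two finite lists $\mathcal A$ and $\mathcal B$ of vectors in a finite-dimensional subspace $H_t$, with nonzero coefficients, such that

$$\sum_{\mathcal A}a_j\langle\alpha_j,x\rangle^d=\sum_{\mathcal B}b_k\langle\beta_k,x\rangle^d\qquad(x\in H).\tag{4.12}$$

A coefficient never changes once it is assigned, and the vectors are normalized only at the end. Each vector has a *core*, which is one of the $p_j$ or $q_k$ of its block.

*Stage 0.* Open a block $H_0$. Put the $p_j$ in $\mathcal A$ with coefficients $\sigma_j$, and the $q_k$ in $\mathcal B$ with coefficients $\tau_k$. Each is its own core. Then (4.12) is (4.3) with $s=0$. Set $\varepsilon_0=\eta/2$.

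*Stage $t\ge1$.* Each stage visits one vector. The stages are grouped into rounds, and a round visits every vector present at its start. Every vector is thus visited infinitely often. We describe a visit to $\alpha\in\mathcal A$, with coefficient $a$. For a visit to a member of $\mathcal B$, exchange the roles of the two lists.

Take a unit vector $v_t\perp H_{t-1}$, and put $E=H_{t-1}+\mathbf Rv_t$. Since $d$th powers of linear forms span the homogeneous polynomials of degree $d$, we can choose unit vectors $w_1,\dots,w_L\in E$ such that the $\langle w_i,\cdot\rangle^d$ form a basis of those polynomials on $E$. Then

$$a\langle\alpha+\varepsilon v_t,x\rangle^d-a\langle\alpha,x\rangle^d=\sum_{i=1}^L\gamma_i(\varepsilon)\langle w_i,x\rangle^d ,\tag{4.13}$$

where $\gamma_i(\varepsilon)\to0$ as $\varepsilon\to0$. First choose $\delta>0$ with

$$\delta L\sum_k|y_k|\le2^{-t}\varepsilon_{t-1}.\tag{4.14}$$

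Then choose $0<\varepsilon_t\le2^{-t}\varepsilon_{t-1}$ so small that, with $\gamma_i=\gamma_i(\varepsilon_t)$,

$$\delta^{-d}\sum_i|\gamma_i|\Big(\sum_j|\sigma_j|+\sum_k|\tau_k|\Big)\le2^{-t}.\tag{4.15}$$

Replace $\alpha$ by $\alpha+\varepsilon_tv_t$. For each $i$ with $\gamma_i\ne0$, open a new block, and append

- to $\mathcal A$, the vectors $p_j$, with cores $p_j$ and coefficients $\gamma_i\sigma_j\delta^{-d}$;
- to $\mathcal B$, the vectors $q_k+\delta y_kw_i$, with cores $q_k$ and coefficients $\gamma_i\tau_k\delta^{-d}$.

Apply (4.3) with $s=\delta\langle w_i,x\rangle$ and with $z$ the projection of $x$ onto the new block. It shows that the new terms on the right of (4.12) exceed those on the left by $\gamma_i\langle w_i,x\rangle^d$. By (4.13), the identity (4.12) is restored. Let $H_t$ be the sum of $E$ and the new blocks. Some $\gamma_i$ is nonzero, so both lists grow.

*The limit.* Since $\sum\varepsilon_t<\infty$, each vector converges. The distances of all the vectors from their cores add up to at most

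$$\sum_{t\ge1}(\varepsilon_t+2^{-t}\varepsilon_{t-1})\le2\varepsilon_0=\eta .\tag{4.16}$$

The coefficients are absolutely summable by (4.15). Dominated convergence in (4.12) now gives (2.2).

*Norms and separation.* In each block, the cores belonging to one list are either all the $p_j$ or all the $q_k$. The blocks are mutually orthogonal. By (4.2), the operator formed from the cores of either list has norm at most $\sqrt{n/m}$. By (4.16), the operators formed from the limit vectors have norm at most $\sqrt{n/m}+\eta$.

The limit vectors have lengths in $[1-\eta,1+\eta]$. Normalizing them multiplies the operator norms by at most $(1-\eta)^{-1}$, and leaves each vector within $2\eta$ of its core. Cores from different lists are either orthogonal or form a pair $p_j,q_k$. Thus (4.11) gives the bounds in (a) and (b). Normalization and sign changes are absorbed into the coefficients, and affect neither summability nor injectivity.

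*Injectivity.* We use the limit vectors before normalization. Suppose that $\alpha_j$ is visited at stage $t$. At the end of that stage, $\langle\alpha_j,v_t\rangle=\varepsilon_t$, and every other member of $\mathcal A$ is orthogonal to $v_t$. Later moves are orthogonal to $v_t$ and do not change these inner products.

The vectors appended at a stage $t'>t$ have cores orthogonal to $v_t$. By (4.14), their inner products with $v_t$ have absolute values adding up to at most $2^{-t'}\varepsilon_{t'-1}\le2^{-t'}\varepsilon_t$. In the limit, therefore,

$$\langle\alpha_j,v_t\rangle=\varepsilon_t,\qquad\sum_{l\ne j}|\langle\alpha_l,v_t\rangle|\le2^{-t}\varepsilon_t .$$

If $Ac=0$ with $c\in\ell^2$, taking the inner product with $v_t$ gives $|c_j|\le2^{-t}\sup_l|c_l|$. Since $\alpha_j$ is visited at arbitrarily late stages, $c_j=0$. Thus $A$ is injective, and the same argument applies to $B$. ∎

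### 4.4. Proof of Theorem 3

As in Diaconis and Shahshahani (1984), we eliminate the competing terms by moving in directions along which they are constant. Lemma 3 lets finitely many directions eliminate infinitely many terms.

Write $\alpha=\alpha_j$ and $r=\lceil\lambda+2\sqrt\lambda\rceil$. If $\alpha=Bt$ for some $t$, delete from $B$ one column $\beta_*$ whose coefficient in $t$ is nonzero. Otherwise delete nothing. Call the resulting operator $B_0$. Since $B$ is injective, $\alpha$ is not in the range of $B_0$.

There is a vector $w$ with $\langle\alpha,w\rangle=1$ and $r\|B_0^*w\|^2<1$. Otherwise $|\langle\alpha,w\rangle|\le\sqrt r\,\|B_0^*w\|$ for all $w$. The map $B_0^*w\mapsto\langle\alpha,w\rangle$ would then be a bounded linear functional, and the Riesz representation theorem would put $\alpha$ in the range of $B_0$.

Apply Lemma 3 to $B_0$ and $w$. Each resulting vector satisfies $\|v_i-w\|<1$, so $\langle\alpha,v_i\rangle\ne0$. Put $v_0=\alpha-\langle\alpha,\beta_*\rangle\beta_*$ if a column was deleted, and $v_0=\alpha$ otherwise. Since $\alpha$ is parallel to no $\beta_k$, we also have $\langle\alpha,v_0\rangle\ne0$. After rescaling, $\langle\alpha,v_i\rangle=1$ for $0\le i\le r$, and every $\beta_k$ is orthogonal to at least one $v_i$.

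Let $\Delta_vF(x)=F(x+v)-F(x)$. Apply $\Delta_{\varepsilon v_0}\cdots\Delta_{\varepsilon v_r}$ to (4.8) at $x=u\alpha$. This operator annihilates every coordinate of $\mathbf g^{(1)}$. As $A$ is injective, it also annihilates every coordinate of $\mathbf h^{(1)}$. The $j$th coordinate gives

$$\Delta_\varepsilon^{\,r+1}h_j'(u)=0\qquad\text{whenever }|u|+|\varepsilon|\sum_i\|v_i\|<\rho .$$

Divide by $\varepsilon^{r+1}$ and let $\varepsilon\to0$. The derivative of $h_j'$ of order $r+1$ then vanishes on $(-\rho,\rho)$ in the sense of distributions. Hence $h_j$ is a polynomial of degree at most $r+1$. ∎
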